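\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}[Thrm]{Lemma}
\newtheorem{Cor}[Thrm]{Corollary}
\newtheorem{Prop}[Thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thrm]{Remark}
\newtheorem{Def}[Thrm]{Definition}
\newtheorem{Ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title{An exact randomized reduction of Wishart matrices to the log-Euclidean signal plus noise model}
\author{Claude}
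\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic model for log-Euclidean wavelet regression takes the matrix logarithm of an observation to be that of the signal plus identically distributed noise. Gaussian sample covariance matrices of dimension $d\ge2$ do not follow this model, and no one-to-one transformation makes them do so. We prove that a randomized transformation does. A Wishart matrix with $m$ degrees of freedom and unknown scale $\Sigma$ can be converted into $\log\Sigma+\xi$, with one noise law for all $\Sigma$, if and only if $m\ge d$. If $m$ exceeds an explicit bound of order $d^4$, the noise can be given a matrix log-gamma law, whose mean square is asymptotically the smallest possible as $d^4/m\to0$. We also characterize, by a condition on their holomorphic extension, all parametrizations that admit such a conversion for some $m$.

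For independent Wishart observations of a curve, with $m\ge d$, this yields simultaneous confidence sets that have exactly their nominal level at every sample size. They cover the smoothed curve targeted by the linear wavelet estimator, or the wavelet coefficients of the curve itself.
\end{abstract}

\section{Introduction}\label{S:Intro}

This paper shows that Gaussian sample covariance matrices can be turned, without any approximation, into observations with additive noise in the log-Euclidean manifold of symmetric positive definite (SPD) matrices. Let $W$ be a $d\times d$ Wishart matrix with $m\ge d$ degrees of freedom and scale matrix $\Sigma$. We construct a randomized transformation $W\mapsto Y$, which makes no use of $\Sigma$, such that
\begin{equation}\label{E:Goal}
Y=\log\Sigma+\xi,\qquad\text{where the law of $\xi$ is known and is the same for every $\Sigma$.}
\end{equation}
There is no restriction on the condition number of $\Sigma$ or on the gaps between its eigenvalues.

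The question comes from the work of Krebs, Rademacher and von Sachs \cite{KRvS}. They take the average-interpolation (AI) wavelet transforms for manifold-valued curves of \cite{Rahman,CvS} and specialize them to the log-Euclidean metric of \cite{Arsigny}, in which the transform is linear in the logarithms of the data. This gives them a central limit theorem and a wild bootstrap, and hence pointwise confidence sets of asymptotically correct level. Their running example is the model $X_k=\exp(\log c_k+\xi_k)$ with i.i.d.\ centered noise, and covariance matrices are among their main motivations. It is therefore natural to ask whether this model can describe covariance data at all.

For $d=1$ the answer is classical. The difference $\log W-\log\Sigma$ has a log-$\chi^2$ distribution, a fact that underlies the analysis of log-variances \cite{BK} and log-periodogram regression \cite{Wahba}. For $d\ge2$ the trace of $\log W-\log\Sigma$ is still a pivot (see \cite{CLZ}), but the matrix is not. No other one-to-one transformation helps, because the Fisher metric of the Wishart family is curved \cite{Skovgaard} and that of a location family is flat. This is the well-known obstruction to covariance stabilization \cite{Holland}. The matrix $\Sigma^{-1/2}W\Sigma^{-1/2}$ is a pivot, but it is not additive, and so it does not provide one for an average of observations with different scales. Accordingly, the results we know of are asymptotic. Examples are the efficient estimators of smooth functionals of $\Sigma$ in \cite{Kolt}, for spectra in a fixed compact interval, and the recent bootstrap confidence tubes for conditional Fr\'echet means in \cite{MI}.

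Our starting point is that the Fisher metric dominates a multiple of the log-Euclidean metric. At each $\Sigma$ the data carry at least as much information on $\log\Sigma$ as they do at the identity, and one may try to discard the surplus by adding noise. The difficulty is that the surplus depends on the unknown $\Sigma$, and that \eqref{E:Goal} prescribes the whole distribution. We obtain three results.
\begin{itemize}
\item A transformation with property \eqref{E:Goal} exists if and only if $m\ge d$ (Theorem~\ref{T:Existence}).
\item For $m$ above an explicit bound of order $d^4$, the noise may have a density proportional to $\exp\{a\tr(y-e^y)\}$ with $2a=m-O(d^4)$. Up to a factor $1+O(d^4/m)$ as $d^4/m\to0$, no transformation with property \eqref{E:Goal} has noise of smaller mean square (Theorem~\ref{T:LogGamma}).
\item A map $F$ can replace the logarithm in \eqref{E:Goal}, for some $m$, if and only if it extends holomorphically to the matrices with positive definite real part and its imaginary part grows at most logarithmically there (Theorem~\ref{T:Char}).
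\end{itemize}
Thus, for independent Wishart data with $m\ge d$, the model of \cite{KRvS} can be produced instead of assumed. Every procedure for regression with a known noise law then applies to covariance curves, with the same finite-sample distribution. We spell this out for the linear and the thresholded AI estimator.

In the language of Blackwell \cite{Blackwell}, \eqref{E:Goal} says that the Wishart experiment is sufficient for a location experiment. This is a one-sided and exact comparison, whereas asymptotic equivalence, as in \cite{GNZ} for scalar spectra, is two-sided and approximate. Several of our tools have a history. Unbiased estimation by Laplace inversion goes back at least to \cite{WMI}, and analytic continuation in the natural parameter is the basis of Linnik's theory of similar tests \cite{Linnik}. Closest in method is the work of Lou, Bresler and Pananjady \cite{LBP}, who solve for a signed kernel between two models and turn it into an approximate reduction. Analyticity plays a comparable role in the exact simulation of coins \cite{NP}. The log-gamma noise leads to Lieb's trace function \cite{Lieb}, which we treat through Pick functions as Epstein did \cite{Epstein}. We then need a complete monotonicity statement of the kind studied in \cite{SS}, and prove it by the familiar device of a Gaussian comparison at a saddle point.

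Section~\ref{S:Prelim} fixes the notation. Section~\ref{S:Reduction} states the three results above, and Section~\ref{S:CS} derives the confidence sets. Section~\ref{S:Concl} discusses limitations and open questions. The proofs are collected in a Supplement, which consists of Sections~\ref{S:Tech2} to~\ref{S:Tech4}.

\section{Preliminaries}\label{S:Prelim}

We write $Sym(d)$ for the real symmetric $d\times d$ matrices, $q=d(d+1)/2$ for the dimension of this space, and $Sym^+(d)$ for the cone of SPD matrices. The Frobenius inner product $\langle A,B\rangle=\tr(AB)$ defines the norm $\|\cdot\|_F$ and the Lebesgue measure on $Sym(d)$. The operator norm is $\|\cdot\|$, and $M+t$ stands for $M+tI$. The log-Euclidean and the affine-invariant distance are
\[
d_{\log}(S_1,S_2)=\|\log S_1-\log S_2\|_F,\qquad d_{\rm aff}(S_1,S_2)=\|\log(S_1^{-1/2}S_2S_1^{-1/2})\|_F .
\]

For an integer $m\ge1$, the Wishart law $\WW_d(m,\Sigma)$ is the law of $XX^T$, where the $m$ columns of $X$ are independent $\NN(0,\Sigma)$ vectors. If $\log\Sigma$ is diagonal with entries $a_1,\dots,a_d$, the Fisher information for the parameter $\log\Sigma$ in the direction $B\in Sym(d)$ equals
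\begin{equation}\label{E:Fisher}
\frac m2\sum_{i,j}B_{ij}^2\Big(\frac{\sinh((a_i-a_j)/2)}{(a_i-a_j)/2}\Big)^2\ \ge\ \frac m2\|B\|_F^2 .
\end{equation}
For $d\ge2$ it depends on $\Sigma$. A transformation with property \eqref{E:Goal} must therefore lose information.

We also need complex symmetric matrices, whose real and imaginary parts are taken entrywise. Define
\[
\TT=\{P+iH:\ P\in Sym^+(d),\ H\in Sym(d)\},\qquad \ell(Z)=\log\frac{|\det Z|}{\det\re Z},\quad Z\in\TT .
\]
The eigenvalues of $Z\in\TT$ have positive real part, so the principal logarithm and the powers $(\det Z)^s=\exp(s\tr\log Z)$ are holomorphic on $\TT$. The function $\ell$ is nonnegative and vanishes precisely on $Sym^+(d)$.

\section{The exact reduction}\label{S:Reduction}

\begin{Def}
Let $F\colon Sym^+(d)\to\R^r$. An \emph{exact reduction} for $F$ with $m$ degrees of freedom and \emph{noise law} $\pi$ is a Markov kernel $\mathcal K$ from $Sym(d)$ to $\R^r$ with the following property. For every $\Sigma\in Sym^+(d)$, if $W\sim\WW_d(m,\Sigma)$ and $Y$ is drawn from $\mathcal K(W,\cdot)$, then $\xi=Y-F(\Sigma)$ has law $\pi$.
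\end{Def}

For $F=\log$ we identify $\R^q$ with $Sym(d)$.

\subsection{Existence}

\begin{Thrm}[Exact reduction for the matrix logarithm]\label{T:Existence}
An exact reduction for $F=\log$ exists if and only if $m\ge d$. In that case there is an $\eps_0=\eps_0(d,m)>0$ such that, for each $0<\eps\le\eps_0$, the noise can be given the density
\begin{equation}\label{E:Hyperbolic}
p(y)\propto\exp\big\{-(1+\eps^2\|y\|_F^2)^{1/2}\big\},\qquad y\in Sym(d).
\end{equation}
\end{Thrm}

The noise \eqref{E:Hyperbolic} is centered and isotropic, and it has exponential tails.

The kernel is found as follows. Its density $\kappa(\cdot,y)$ at a point $y$ has to be a \emph{nonnegative unbiased estimator} of $p(y-\log\Sigma)$. Laplace inversion gives the only candidate, as an oscillatory integral of $p$ over complex perturbations of $\log W$. We show that the size of these perturbations is controlled uniformly in $W$, so that the integral is positive when $p$ varies slowly. For $d\le m\le2d$ the inversion integral need not converge absolutely. We regularize it by averaging over triangular matrices, in a basis in which the eigenvalues of $W$ are ordered.

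\subsection{The size of the noise}

Any exact reduction obeys two restrictions.

\begin{Prop}\label{P:Lower}
The noise of an exact reduction for $F=\log$ satisfies
\begin{itemize}
\item[(a)] $\E\|\xi\|_F^2\ge 2q/m$;
\item[(b)] $\PP(\tr\xi\le x-t)\ge e^{-mt/2}\,\PP(\tr\xi\le x)$ for all $x\in\R$ and $t\ge0$. In particular, $\xi$ is not Gaussian.
\end{itemize}
\end{Prop}

Exponential tails are thus unavoidable. The bound in (a) is nearly attained by a law which, for $d=1$, is that of $\log(\chi^2_{2a}/2a)$. We call it the matrix log-gamma law with shape $a>0$. Its density is
\begin{equation}\label{E:LogGamma}
p_a(y)\propto\exp\{a\tr(y-e^y)\},\qquad y\in Sym(d).
\end{equation}

\begin{Thrm}[Log-gamma noise]\label{T:LogGamma}
Put $s_d=6(q+4)^2$ and $m_d=2s_d+d+1$. If $0<a\le m/2-s_d$, there is an exact reduction for $F=\log$ with noise density $p_a$. If $m>m_d$ and $a=m/2-s_d$, this noise satisfies
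\begin{equation}\label{E:Sandwich}
\frac{2q}{m}\ \le\ \E\|\xi\|_F^2\ \le\ \frac{2q}{m-m_d}.
\end{equation}
\end{Thrm}

The mean of $p_a$ is a multiple of the identity that depends only on $a$ and $d$. Subtracting it from $Y$ centers the noise and preserves \eqref{E:Sandwich}. The price of exactness is therefore at most $m_d=O(d^4)$ degrees of freedom, however large $m$ is.

\subsection{Other parametrizations}

The log-Euclidean metric is one of many flat metrics on $Sym^+(d)$. The next result decides which coordinates can carry additive noise. It assumes no regularity of $F$.

\begin{Thrm}[Characterization]\label{T:Char}
For $F\colon Sym^+(d)\to\R^r$ the following are equivalent.
\begin{itemize}
\item[(i)] $F$ has an exact reduction for some $m$.
\item[(ii)] $F$ has an exact reduction for every $m\ge2d+1$.
\item[(iii)] $F$ extends holomorphically to $\TT$, and there is a constant $C_F$ such that
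\begin{equation}\label{E:Growth}
|\im F(Z)|\le C_F\,(1+\ell(Z)),\qquad Z\in\TT .
\end{equation}
\end{itemize}
\end{Thrm}

\begin{Ex}[Other flat geometries]
Suppose that a coordinate of $F$ is homogeneous of nonzero degree. Since $\ell(tZ)=\ell(Z)$ for $t>0$, condition \eqref{E:Growth} forces this coordinate to be real on $\TT$, hence constant, hence zero. This excludes the Euclidean, power-Euclidean and Cholesky coordinates of \cite{Dryden} and, for $d\ge2$, the log-Cholesky coordinates of \cite{Lin}.
\end{Ex}

\begin{Ex}[Correlation]
Let $d=2$ and $\varrho=\Sigma_{12}\Sigma_{11}^{-1/2}\Sigma_{22}^{-1/2}$. At the point $Z\in\TT$ with unit diagonal and $Z_{12}=ih$ we have $\im\varrho=h$ and $\ell=\log(1+h^2)$. So $\varrho$ has no exact reduction, although it is bounded, analytic and scale invariant. On the other hand, $1-\varrho^2=1/(Z_{22}(Z^{-1})_{22})$, and both factors have positive real part. Hence $\varrho$ omits $(-\infty,-1]\cup[1,\infty)$ on $\TT$, and Fisher's $z=\operatorname{artanh}\varrho$ is holomorphic there with $|\im z|<\pi/2$. Thus $z$ has an exact reduction for every $m\ge5$.
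\end{Ex}

\begin{Rem}[Hermitian matrices]
A circular complex Gaussian vector with covariance $\Sigma$ is a real Gaussian vector in $\R^{2d}$. Its covariance is half the real representation of $\Sigma$, and this representation commutes with the logarithm. Theorem~\ref{T:Existence} in dimension $2d$, followed by an affine map, therefore gives \eqref{E:Goal} for Hermitian $\Sigma$ from $m\ge2d$ such vectors.
\end{Rem}

\section{Confidence sets for wavelet estimators of covariance curves}\label{S:CS}

Let $c\colon[0,1]\to Sym^+(d)$ be an arbitrary curve, $n=2^J$ and $c_k=c(k/n)$. We observe independent matrices
\begin{equation}\label{E:Model}
W_k\sim\WW_d(m,c_k),\qquad k=0,\dots,n-1,\qquad m\ge d .
\end{equation}

\noindent\textbf{The estimation procedure.}
\begin{itemize}
\item[(1)] Fix a reduction $\mathcal K$ from Theorem~\ref{T:Existence} or Theorem~\ref{T:LogGamma}, with centered noise law $\pi$.
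\item[(2)] Draw $Y_k$ from $\mathcal K(W_k,\cdot)$, independently over $k$, and put $X_k=\exp Y_k$.
\item[(3)] Apply the log-Euclidean AI wavelet transform of \cite{KRvS} to $(X_k)_k$, with any refinement order and any fixed linear boundary rule.
\end{itemize}
After step (2) we have $X_k=\exp(\log c_k+\xi_k)$ with $\xi_k$ i.i.d.\ of law $\pi$. The linear estimator $\widehat M_k$, which deletes the coefficients from some fixed scale on, and the whitened empirical wavelet coefficients have the form
\[
\log\widehat M_k=\sum_l w_{k,l}\,Y_l,\qquad \widehat\fD_{j,k}=\sum_l v_{j,k,l}\,Y_l,
\]
with deterministic, real, nonzero weight vectors. Let $\bar c_k$ and $\fD_{j,k}$ be the same quantities computed from $\log c_l$ in place of $Y_l$. Fix $\alpha\in(0,1)$ and numbers $\gamma_j>0$, and let $t_\alpha$ and $\tau_\alpha$ be the $(1-\alpha)$-quantiles of
\begin{equation}\label{E:Pivots}
\max_k\Big\|\sum_l w_{k,l}\,\xi_l\Big\|_F\qquad\text{and}\qquad\max_{j,k}\gamma_j^{-1}\Big\|\sum_l v_{j,k,l}\,\xi_l\Big\|_F .
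\end{equation}
These quantiles involve no unknown quantity.

\begin{Thrm}[Exact simultaneous confidence sets]\label{T:CS}
In model \eqref{E:Model}, the following holds for every $n=2^J\ge2$ and every curve $c$.
\begin{itemize}
\item[(a)] $\PP\big(d_{\log}(\widehat M_k,\bar c_k)\le t_\alpha\text{ for all }k\big)=1-\alpha$.
\item[(b)] $\PP\big(\|\widehat\fD_{j,k}-\fD_{j,k}\|_F\le\gamma_j\tau_\alpha\text{ for all }j,k\big)=1-\alpha$. On this event the soft-thresholded coefficients $\widetilde\fD_{j,k}=(1-\gamma_j\tau_\alpha/\|\widehat\fD_{j,k}\|_F)_+\,\widehat\fD_{j,k}$ satisfy
\[
\|\widetilde\fD_{j,k}\|_F\le\|\fD_{j,k}\|_F,\qquad \|\widetilde\fD_{j,k}-\fD_{j,k}\|_F\le2\min\{\gamma_j\tau_\alpha,\|\fD_{j,k}\|_F\}.
\]
\end{itemize}
\end{Thrm}

Part (a) concerns the smoothed curve $\bar c$. If its bias $\max_kd_{\log}(\bar c_k,c_k)$ is known to be at most $\beta$, the balls of radius $t_\alpha+\beta$ cover all $c_k$ with probability at least $1-\alpha$. Part (b) involves no bias. It defines a confidence set for $(c_k)_k$ that always contains the threshold estimator, and so it provides one form of the inference for non-linear estimators left open in \cite{KRvS}. The inequalities in (b) are the matrix version of an argument of Donoho \cite{Donoho}.

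Often only one vector is observed at each time point. Grouping $m\ge d$ consecutive vectors then restores model \eqref{E:Model} up to a small error.

\begin{Cor}\label{C:Vectors}
Let $m\ge d$ and $d_{\rm aff}(c(s),c(t))\le L|s-t|$ for all $s,t$. Let $x_i\sim\NN(0,c(i/(mn)))$, $0\le i<mn$, be independent, and apply the procedure to $W_k=\sum_{i=km}^{km+m-1}x_ix_i^T$. Then the law of $(Y_k-\log c_k)_k$ is within $L\sqrt{m/(8n)}$ of $\pi^{\otimes n}$ in total variation. In particular, both probabilities in Theorem~\ref{T:CS} differ from $1-\alpha$ by at most this amount.
\end{Cor}

\section{Conclusions}\label{S:Concl}

We have shown that the log-Euclidean signal plus noise model can be generated exactly from Wishart matrices whenever these are nonsingular, and that the noise is optimal to first order when $d^4/m\to0$. The other flat geometries of Example~1 do not have this property. This gives a statistical reason for choosing the log-Euclidean metric, in addition to the usual computational ones. The reduction is not tied to wavelets. For instance, it gives similar tests of linear hypotheses in the matrix-logarithmic covariance model of \cite{CLT}, provided each design point has at least $d$ Gaussian replicates with known mean.

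The results have limitations. They use Gaussian sampling and, like randomized tests, auxiliary randomness. The kernels are given by $q$-dimensional Fourier integrals, whose numerical evaluation we have not studied, and we have not computed $\eps_0$. Optimality in Theorem~\ref{T:LogGamma} is relative to exact reductions: by \eqref{E:Fisher}, all of them discard information at ill-conditioned $\Sigma$. Finally, we do not know whether the order $d^4$ in Theorem~\ref{T:LogGamma} can be lowered to $d$.

\newpage
\noindent{\Large\textbf{Supplement}}

\section{Technical details on Section~\ref{S:Prelim} and on Laplace inversion}\label{S:Tech2}

The letter $C$ denotes finite constants that may change from line to line. We use that $H\mapsto BHB^T$ has Jacobian $|\det B|^{d+1}$ on $Sym(d)$, and that Lebesgue measure induces a density proportional to $\prod_{i<j}|h_i-h_j|$ on the eigenvalues. These facts and the Wishart density can be found in \cite{Muirhead}. The real part of a complex symmetric matrix is its Hermitian part, so $\re M\succeq tI$ with $t>0$ implies $\|M^{-1}\|\le1/t$. For $M$ without eigenvalues in $(-\infty,0]$,
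\begin{equation}\label{E:LogInt}
\log M=\int_0^\infty\big\{(1+t)^{-1}I-(M+t)^{-1}\big\}\dd t .
\end{equation}

\begin{Lem}\label{L:Tube}
\begin{itemize}
\item[(a)] Inversion and the maps $Z\mapsto BZB^T$, with $B$ real and invertible, preserve $\TT$ and $\ell$. Moreover, $\ell(I+iH)=\frac12\log\det(I+H^2)$.
\item[(b)] $\|\im\log Z\|\le\pi/2$ for $Z\in\TT$.
\item[(c)] $\int_{Sym(d)}e^{-\sigma\ell(I+iH)}\dd H<\infty$ for $\sigma>d$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) Only inversion needs a comment. Each $Z\in\TT$ can be written as $B(I+iH)B^T$, and then $Z^{-1}=B_1(I-iH)B_1^T$ with $B_1=B^{-T}(I+H^2)^{-1/2}$.

(b) The matrix $iZ+t$ has positive definite imaginary part, so its inverse has negative definite imaginary part. By \eqref{E:LogInt}, $\im\log Z+\frac\pi2I=\im\log(iZ)\succeq0$. The same argument for $\bar Z$ gives the upper bound.

(c) Use $|h_i-h_j|\le(1+h_i^2)^{1/2}(1+h_j^2)^{1/2}$. The integral is at most a constant times the $d$-th power of $\int(1+h^2)^{(d-1-\sigma)/2}\dd h$.
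\end{proof}

\begin{Lem}\label{L:Inversion}
Let $h$ be holomorphic on $\TT$ and real on $Sym^+(d)$. Suppose that $|h(\theta)|\le C(\det\re\theta)^{-s}e^{-\sigma\ell(\theta)}$ with $s\ge\sigma>d$. Then
\begin{equation}\label{E:Inv}
u(V)=(2\pi)^{-q}\int_{Sym(d)}e^{\tr((P+iH)V)}h(P+iH)\dd H,\qquad V\in Sym(d),
\end{equation}
does not depend on $P\in Sym^+(d)$. The function $u$ is real and continuous, it vanishes outside $Sym^+(d)$, and $\int e^{-\tr(PV)}u(V)\dd V=h(P)$ with absolute convergence.
\end{Lem}

\begin{proof}
For $P$ in a compact set, $|h(P+iH)|\le Ce^{-\sigma\ell(I+iH)}$, and by Cauchy's estimates the first derivatives of $h$ obey the same bound. So we may differentiate \eqref{E:Inv} in $P$. By the Cauchy--Riemann equations the result is the integral of a derivative in $H$, which is zero. Continuity follows by dominated convergence, and $u$ is real because $h(\bar\theta)=\overline{h(\theta)}$. Substituting $P^{1/2}HP^{1/2}$ for $H$ gives
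\begin{equation}\label{E:uBound}
|u(V)|\le Ce^{\tr(PV)}(\det P)^{(d+1)/2-s},
\end{equation}
with $C$ independent of $P$ and $V$. If $x^TVx\le0$ for some $x\ne0$, take $P=I+txx^T$ and let $t\to\infty$ to see that $u(V)=0$. Applied with $P/2$, \eqref{E:uBound} shows that $e^{-\tr(PV)}u(V)$ is integrable. Fourier inversion at $H=0$ gives the last claim.
\end{proof}

Let $m\ge d$, and put $\nu=m/2$, $\theta=\Sigma^{-1}$ and $V=W/2$. On $Sym^+(d)$ the matrix $V$ has the density
\[
c_\nu^{-1}(\det\theta)^\nu(\det V)^{\nu-(d+1)/2}e^{-\tr(\theta V)} .
\]
We call a function $g$ on $\TT$ \emph{regular} if $h=(\det\theta)^{-\nu}g$ satisfies the assumptions of Lemma~\ref{L:Inversion}. In that case $T_g(V)=c_\nu u(V)(\det V)^{(d+1)/2-\nu}$ satisfies
\begin{equation}\label{E:Unbiased}
\E_\theta\,T_g(V)=g(\theta),\qquad\theta\in Sym^+(d).
\end{equation}
Let $S$ and $A$ be real invertible matrices with $SS^T=V^{-1}$, and put $U=A^TA$ and $B=SA$. Choosing $P=BB^T$ in \eqref{E:Inv} and substituting $BHB^T$ for $H$, we obtain
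\begin{equation}\label{E:Tg}
T_g(V)=b(U)\int e^{i\tr(HU)}\det(I+iH)^{-\nu}\,g\big(SA(I+iH)A^TS^T\big)\dd H,
\end{equation}
where $b(U)=c_\nu(2\pi)^{-q}e^{\tr U}(\det U)^{(d+1)/2-\nu}$.

\begin{Lem}\label{L:Kernel}
Let $m\ge d$ and let $p$ be a probability density on $\R^r$. Suppose that $\kappa(V,y)\ge0$ is measurable and that $\E_\theta\,\kappa(V,y)=p(y-F(\theta^{-1}))$ for all $\theta\in Sym^+(d)$ and $y\in\R^r$. Then $F$ has an exact reduction with noise density $p$.
\end{Lem}

\begin{proof}
By Tonelli's theorem, $\E_\theta\int\kappa(V,y)\dd y=1$ for all $\theta$. The exponential family is complete, so $\int\kappa(V,y)\dd y=1$ for almost every $V$. Put $\mathcal K(W,\mathrm dy)=\kappa(W/2,y)\dd y$, and use the density $p$ on the exceptional null set.
\end{proof}

\section{Technical details on the exact reduction in Section~\ref{S:Reduction}}\label{S:Tech3}

\subsection{Existence}

Let $\mathcal A$ be the set of real lower triangular matrices $A$ with $\|A-I\|_F\le1/8$. The essential feature of the next lemma is that its constants do not depend on $D$.

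\begin{Lem}\label{L:Derivatives}
Let $D$ be diagonal with entries $D_1\ge\dots\ge D_d>0$. Let $H\in Sym(d)$, $R=2+\|H\|$ and $M(A)=DA(I+iH)A^TD$. Let $\partial^\beta$ be a partial derivative, of order $|\beta|\ge0$, in the lower triangular entries of $A$. Then, on $\mathcal A$ and for all $t>0$,
\[
\big\|\partial^\beta\big(t(M+t)^{-1}\big)\big\|\le C_\beta,\qquad \big\|\partial^\beta(\log M-\log D^2)\big\|\le C_\beta\log R,
\]
where $C_\beta$ depends only on $\beta$ and $d$.
\end{Lem}

\begin{proof}
First let $A$ be \emph{complex} and lower triangular, with $\|A-I\|_F\le1/4$. Because $D$ is ordered, $A_1=DAD^{-1}$ also satisfies $\|A_1-I\|_F\le1/4$. Hence $\|A_1^{-1}-I\|\le1/3$ and $\|A_1^{-1}A_1^{-T}-I\|\le7/9$. In the identity
\[
M+t=A_1\big\{D(I+iH)D+tA_1^{-1}A_1^{-T}\big\}A_1^T
\]
the middle factor thus has real part at least $\frac29tI$. It follows that $\|(M+t)^{-1}\|\le8/t$. Cauchy's estimates now give the first assertion.

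Next fix $A_0\in\mathcal A$, and let $A$ be complex and lower triangular with $\|A-A_0\|_F\le1/(16R)$. The matrix $\Xi=A(I+iH)A^T$ is within $1/4$ of $A_0(I+iH)A_0^T$ in norm, so $\re\Xi\succeq I/2$ and $\|I-\Xi\|\le2R$. If $x=(M+t)^{-1}Dv$, then
\[
\tfrac12|Dx|^2+t|x|^2\le\re(x^*Dv)\le\tfrac12|Dx|^2+\tfrac12|v|^2 .
\]
Therefore $\|(M+t)^{-1}D\|\le t^{-1/2}$. We also have $\|D(D^2+t)^{-1}\|\le t^{-1/2}\omega(t)$, where $\omega(t)=\max_ie^{-|\log(t/D_i^2)|/2}$. Consequently
\[
\Delta_t:=(M+t)^{-1}-(D^2+t)^{-1}=(M+t)^{-1}D(I-\Xi)D(D^2+t)^{-1}
\]
has norm at most $2R\,\omega(t)/t$. Apply Cauchy's estimates on the ball of radius $1/(16R)$ and combine the result with the first assertion. At $A_0$ this gives
\[
\|\partial^\beta\Delta_t\|\le C_\beta\,t^{-1}\min\{1,R^{|\beta|+1}\omega(t)\}.
\]
The integral of the right-hand side over $t>0$ is at most $4dC_\beta\{(|\beta|+1)\log R+1\}$. Since $\log M-\log D^2=-\int_0^\infty\Delta_t\dd t$ by \eqref{E:LogInt}, and $R\ge2$, the second assertion follows.
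\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Existence}]
The proof has four parts. The first three construct the reduction for $m\ge d$, with constants that depend only on $d$ and $m$ unless stated otherwise. The fourth treats $m<d$.

\emph{Part 1: the target density.} Let $\Phi(w)=(1+\tr w^2)^{1/2}$. For complex symmetric $w$ with $\|\im w\|_F\le1/2$ we have $\re(1+\tr w^2)\ge\frac12(1+\|w\|_F^2)$. On this convex set, $\Phi$ is therefore holomorphic, $\re\Phi>0$, and each derivative of positive order is bounded. Let $\eps\le1/(\pi\sqrt d)$, so that $\eps\|\im\log\theta\|_F\le1/2$ on $\TT$ by Lemma~\ref{L:Tube}(b). For $p(w)\propto e^{-\Phi(\eps w)}$ and fixed $y\in Sym(d)$, the function
\[
g(\theta)=p(y+\log\theta)
\]
is holomorphic and bounded on $\TT$.

Given $V\in Sym^+(d)$, write $V^{-1}=OD^2O^T$ with $O$ orthogonal and $D$ as in Lemma~\ref{L:Derivatives}. Near $I$, the map $A\mapsto A^TA$ on lower triangular matrices has a smooth inverse $U\mapsto A_U$. Fix a smooth probability density $\chi$ on $Sym(d)$ whose support is so close to $I$ that $A_U\in\mathcal A$ on it. Put
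\[
\Theta(U,H)=OM(A_U)O^T\in\TT,\qquad z=\log\Theta+\log V,\qquad y'=y-\log V .
\]
Then $z=O(\log M(A_U)-\log D^2)O^T$, and
\[
g(\Theta)=p(y')\,e^{\psi},\qquad \psi=\Phi(\eps y')-\Phi(\eps(y'+z)).
\]
Lemma~\ref{L:Derivatives} and the chain rule give $|\psi|\le C_0\eps\log R$, and $|\partial_U^\beta\psi|\le C\eps(\log R)^{|\beta|}$ for $1\le|\beta|\le q+2$. If $C_0\eps\le1/2$, it follows that
\begin{equation}\label{E:Psi}
|\partial_U^\beta(e^\psi-1)|\le C\eps(\log R)^{q+2}R^{1/2}\le C\eps R,\qquad0\le|\beta|\le q+2,
\end{equation}
uniformly in $V$ and $y$.

\emph{Part 2: the unbiased estimator.} For a function $\varphi(U,H)$ define the iterated integral
\[
\mathcal I(\varphi)=\int\det(I+iH)^{-\nu}\Big\{\int\chi(U)\,b(U)\,e^{i\tr(HU)}\varphi(U,H)\dd U\Big\}\dd H .
\]
Suppose that $\varphi$ and its $U$-derivatives up to order $q+2$ are bounded by $LR$. Integrating by parts $q+2$ times bounds the inner integral by $CLR^{-q-1}$. This is integrable in $H$, and $|\det(I+iH)|\ge1$. Hence
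\begin{equation}\label{E:IBound}
|\mathcal I(\varphi)|\le CL .
\end{equation}

For $\delta>0$ let $e_\delta(\theta)=\det(I+\delta\theta)^{-(d+1)}$. On $\TT$ we have $|\det(I+\delta\theta)|\ge\max\{1,\delta^d|\det\theta|\}$, so $ge_\delta$ is regular. Apply \eqref{E:Tg} with $S=OD$ and $A=A_U$, and average over $U$ with respect to $\chi$. By Fubini's theorem,
\[
T_{ge_\delta}(V)=\mathcal I\big((ge_\delta)\circ\Theta\big).
\]
Now $e_\delta(\Theta)=\det(t(M+t)^{-1})^{d+1}$ with $t=1/\delta$. By Lemma~\ref{L:Derivatives}, its $U$-derivatives are bounded uniformly in $\delta$, $V$ and $H$. Together with \eqref{E:Psi}, this shows that $(ge_\delta)\circ\Theta$ satisfies the assumption behind \eqref{E:IBound} with $L=Cp(0)$. So $T_{ge_\delta}(V)$ is bounded uniformly in $\delta$ and $V$. By dominated convergence, first in $U$ and then in $H$,
\[
\kappa(V,y):=\lim_{\delta\to0}T_{ge_\delta}(V)=\mathcal I(g\circ\Theta).
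\]
As a limit of real continuous functions of $(V,y)$, the function $\kappa$ is real and measurable. Letting $\delta\to0$ in \eqref{E:Unbiased} gives
\[
\E_\theta\,\kappa(V,y)=g(\theta)=p(y-\log\Sigma).
\]
The same argument with $1$ in place of $g$ shows that the constant $\mathcal I(1)$ equals $1$.

\emph{Part 3: positivity.} By \eqref{E:Psi} and \eqref{E:IBound},
\[
\Big|\frac{\kappa(V,y)}{p(y-\log V)}-1\Big|=|\mathcal I(e^\psi-1)|\le C\eps
\]
for all $V$ and $y$. Thus $\kappa\ge0$ for $\eps\le\eps_0(d,m)$, and Lemma~\ref{L:Kernel} provides the reduction.

\emph{Part 4: the case $m<d$.} Let $\Sigma_{\beta,\sigma}$ be the covariance matrix of $(x,\beta^Tx+\sqrt\sigma\,e)$, where $x\sim\NN(0,I_{d-1})$ and $e\sim\NN(0,1)$ are independent. Then $\tr\log\Sigma_{\beta,\sigma}=\log\sigma$ for all $\beta$. Give $\beta$ the distribution $\NN(0,I_{d-1})$. Under the resulting mixture, an exact reduction would give $\tr Y$ the law of $\log\sigma+\tr\xi$, which escapes to $-\infty$ as $\sigma\to0$.

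On the other hand, let $X_1$ consist of the first $d-1$ rows of the data matrix $X$. Under the mixture, the last row has the conditional law $\NN(0,X_1^TX_1+\sigma I_m)$ given $X_1$. Since $m\le d-1$, the matrix $X_1^TX_1$ is almost surely invertible. Hence the law of $X$, and with it the law of $\tr Y$, converges in total variation to a probability measure as $\sigma\to0$. This is a contradiction.
\end{proof}

\subsection{The size of the noise}

\begin{proof}[Proof of Proposition~\ref{P:Lower}]
(a) We may assume that $\E\|\xi\|_F^2<\infty$. Let $\|B\|_F=1$. The means of $\langle B,Y\rangle$ under $\Sigma=e^{tB}$ and under $\Sigma=I$ differ by $t$. For small $t$, the $\chi^2$-divergence between the two Gaussian samples is $\det(I-(e^{tB}-I)^2)^{-m/2}-1=mt^2/2+O(t^3)$. The Cauchy--Schwarz inequality, with $t\to0$, gives $\Var\langle B,\xi\rangle\ge2/m$. Sum over an orthonormal basis of $Sym(d)$.

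(b) The density of $X$ under $\Sigma=e^{t/d}I$ is at least $e^{-mt/2}$ times its density under $\Sigma=I$. Apply this to the event $\{\tr Y\le x\}$.
\end{proof}

Theorem~\ref{T:LogGamma} rests on the following lemma.

\begin{Lem}\label{L:CM}
Let $G$ be holomorphic on $\TT$ and real on $Sym^+(d)$. Suppose that $\re G\ge0$ on $\TT$ and that $G(t\theta)=tG(\theta)$ for $t>0$. If $s\ge6(q+4)^2$, then the function $u$ that Lemma~\ref{L:Inversion} associates with $h=(\det\theta)^{-s}e^{-G(\theta)}$ is nonnegative.
\end{Lem}

\begin{proof}
The assumptions on $G$ are preserved when $G$ is replaced by $G(B\,\cdot\,B^T)$ with $B$ real and invertible.

\emph{Part 1: $G$ along lines.} Fix $H\in Sym(d)$. The function $\varphi(z)=iG(-i(zI+H))$ is holomorphic on the upper half-plane and has nonnegative imaginary part. By homogeneity it equals $zG(I+H/z)$ at the points $z=i\tau$ with $\tau>\|H\|$. Hence it continues holomorphically to $|z|>\|H\|$, is real for real $z$ there, and equals $zG(I)+G'(I)[H]+O(1/z)$ at infinity. By Nevanlinna's representation \cite[Section~V.4]{Bhatia}, there is a finite positive measure $\lambda_H$ on $[-\|H\|,\|H\|]$ such that
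\[
\varphi(z)=zG(I)+G'(I)[H]-\int\frac{\lambda_H(\mathrm dx)}{z+x}.
\]
Taking $z=1/(it)$ for $t<0$, and complex conjugates for $t>0$, we find
\begin{equation}\label{E:Line}
G(I+itH)=G(I)+it\,G'(I)[H]+t^2\int\frac{\lambda_H(\mathrm dx)}{1+itx},\qquad t\in\R .
\end{equation}
In particular $\re G(I+iH)\ge G(I)$, and therefore $\re G(P+iH)\ge G(P)$ for all $P\in Sym^+(d)$.

\emph{Part 2: the saddle point.} Suppose first that $\tr(PV)\le G(P)$ for some $P\in Sym^+(d)$. Using $tP$ in \eqref{E:Inv}, Part 1 gives $|u(V)|\le C\det(tP)^{(d+1)/2-s}$. Letting $t\to\infty$ shows that $u(V)=0$.

Otherwise $\tr(PV)>G(P)$ for all $P$. As $u$ is continuous, it suffices to treat $V+\eta I$ with $\eta>0$. So we may assume that $\tr(PV)-G(P)\ge\eta\tr P$ for all $P$. Then
\[
f(\theta)=\tr(\theta V)-G(\theta)-s\tr\log\theta
\]
attains its minimum on $Sym^+(d)$, at $BB^T$ say. The change of variables $\theta\mapsto B\theta B^T$ allows us to assume that the minimum is at $I$. Since $u$ is real, it remains to show that
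\begin{equation}\label{E:ToShow}
\int e^{-\rho(H)}\cos\vartheta(H)\dd H>0,\qquad\text{where}\quad f(I+iH)-f(I)=-\rho(H)+i\vartheta(H).
\end{equation}

\emph{Part 3: modulus and phase.} For each eigenvalue $h_j$ of $H$,
\[
\log(1+ith_j)=ith_j+t^2\int_0^{h_j}\frac{x\dd x}{1+itx}.
\]
Combine this with \eqref{E:Line} and $f'(I)=0$ to get
\[
f(I+itH)-f(I)=-t^2\int\frac{\Lambda_H(\mathrm dx)}{1+itx}.
\]
Here $\Lambda_H$ is the sum of $\lambda_H$ and of the $d$ measures $s|x|\dd x$ on the intervals between $0$ and $h_j$. It is a positive measure on $[-\|H\|,\|H\|]$. Comparing Taylor coefficients in $t$ shows that $Q_2(H)=\Lambda_H(\R)$ is a quadratic form and that $Q_3(H)=\int x\dd\Lambda_H$ is a cubic form. Moreover, $Q_2(H)\ge s\|H\|_F^2/2$. Choose linear coordinates $v\in\R^q$ in which $Q_2=|v|^2/2$, so that $\|H\|\le|v|/\sqrt s$. From $\rho=\int(1+x^2)^{-1}\dd\Lambda_H$ and $\vartheta=\int x(1+x^2)^{-1}\dd\Lambda_H$ we obtain
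\begin{equation}\label{E:Phase}
\rho\le\frac{|v|^2}2,\qquad|Q_3|\le\frac{|v|^3}{2\sqrt s},\qquad|\vartheta-Q_3|\le\frac{|v|^5}{2s^{3/2}} .
\end{equation}

For a lower bound on $\rho$, put $\mu_1=1+\|H\|^2$ and $\mu_2=1+|v|^2/s$. The part of $\Lambda_H$ that belongs to one eigenvalue of modulus $\|H\|$ has mass $s\|H\|^2/2$ and contributes $\frac s2\log\mu_1$ to $\rho$. The rest has mass $\frac s2(\mu_2-\mu_1)$. Therefore
\begin{equation}\label{E:Modulus}
\rho\ge\frac s2\Big(\log\mu_1+\frac{\mu_2}{\mu_1}-1\Big)\ge\frac s2\log\mu_2 .
\end{equation}

\emph{Part 4: Gaussian comparison.} Let $\zeta\sim\NN(0,I_q)$ and $\gamma\sim\chi^2_s/s$. Inequality \eqref{E:Modulus} says that $e^{-\rho}\le\E e^{-\gamma|v|^2/2}$. By \eqref{E:Phase}, $\cos\vartheta\ge1-Q_3^2-|v|^{10}/(4s^3)$ and $e^{-\rho}\ge e^{-|v|^2/2}$. Hence
\begin{equation}\label{E:Compare}
(2\pi)^{-q/2}\int e^{-\rho}\cos\vartheta\dd v\ \ge\ 1-\E\gamma^{-(q+6)/2}\,\E Q_3(\zeta)^2-\E\gamma^{-(q+10)/2}\,\frac{\E|\zeta|^{10}}{4s^3}.
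\end{equation}
Kellogg's inequality \cite{Kellogg} states that the gradient of a homogeneous polynomial of degree $n$ is bounded on the unit ball by $n$ times the maximum modulus of the polynomial there. So $|\nabla Q_3|\le3|v|^2/(2\sqrt s)$. Since $Q_3$ is odd, the Gaussian Poincar\'e inequality gives
\[
\E Q_3(\zeta)^2\le\frac{9q(q+2)}{4s}\le\frac38 .
\]
Next, $\E|\zeta|^{10}=q(q+2)\cdots(q+8)\le(q+4)^5$, so $\E|\zeta|^{10}/(4s^3)\le1/864$. Finally, let $j=\lceil(q+10)/2\rceil$. Then $j(j+1)\le(q+11)(q+13)/4\le s/2$, and
\[
\E\gamma^{-j}=\prod_{i=1}^j(1-2i/s)^{-1}\le\big(1-j(j+1)/s\big)^{-1}\le2 .
\]
By Jensen's inequality, both moments of $\gamma$ in \eqref{E:Compare} are at most $2$. The right-hand side of \eqref{E:Compare} is thus at least $1-3/4-1/432>0$, which proves \eqref{E:ToShow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:LogGamma}]
For $y\in Sym(d)$ let $G_y(\theta)=a\tr\exp(y+\log\theta)$. This function is homogeneous of degree one and real on $Sym^+(d)$. The eigenvalues of $y+\log\theta$ lie in its numerical range, and so, by Lemma~\ref{L:Tube}(b), in the strip $|\im z|\le\pi/2$. Hence $\re G_y\ge0$, as observed in \cite{Epstein}. For $g_y(\theta)=p_a(y+\log\theta)$ we have
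\[
(\det\theta)^{-\nu}g_y(\theta)=\text{const}\cdot e^{a\tr y}\,(\det\theta)^{-(\nu-a)}e^{-G_y(\theta)},\qquad\nu-a\ge s_d,
\]
with a positive constant. Thus $g_y$ is regular, and $\kappa(V,y)=T_{g_y}(V)$ is continuous. It is nonnegative by Lemma~\ref{L:CM}. Now \eqref{E:Unbiased} and Lemma~\ref{L:Kernel} give the reduction.

The lower bound in \eqref{E:Sandwich} is Proposition~\ref{P:Lower}. For the upper bound, note that $m>m_d$ means $a>(d+1)/2\ge1$. The gradient of $\log p_a$ is $-a(e^y-I)$, so integration by parts gives
\[
a\,\E\langle\phi(\xi),e^\xi-I\rangle=\E\operatorname{div}\phi(\xi)
\]
for the vector fields $\phi(y)=I$ and $\phi(y)=I-e^{-y}$. All terms are integrable because $a>1$. The first field gives $\E\tr e^\xi=d$. The divergence of the second is the sum, over $i\le j$, of the divided differences of $1-e^{-x}$ at the eigenvalues $y_i$ and $y_j$ \cite[Section~V.3]{Bhatia}. Each of these is at most $(e^{-y_i}+e^{-y_j})/2$, so the divergence is at most $\frac{d+1}2\tr e^{-y}$. For
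\[
\Delta=\E\tr(e^\xi+e^{-\xi}-2I)=\E\tr e^{-\xi}-d
\]
we conclude that $a\Delta\le\frac{d+1}2(\Delta+d)$. Since $x^2\le e^x+e^{-x}-2$,
\[
\E\|\xi\|_F^2\le\Delta\le\frac q{a-(d+1)/2}=\frac{2q}{m-m_d}.\qedhere
\]
\end{proof}

\subsection{Other parametrizations}

\begin{proof}[Proof of Theorem~\ref{T:Char}]
Put $f(\theta)=F(\theta^{-1})$. By Lemma~\ref{L:Tube}(a), condition (iii) holds for $F$ if and only if it holds for $f$. Clearly (ii) implies (i).

\emph{(i) implies (iii).} The law of $Y$ is continuous in $\theta$ in total variation, and it is the translate of $\pi$ by $f(\theta)$. Hence $f$ is continuous. Fix a coordinate $j$, and choose $\delta>0$ with $|\E e^{i\delta\xi_j}|\ge1/2$. Let $k_\pm(X)=\E[e^{\pm i\delta Y_j}\mid X]/\E e^{\pm i\delta\xi_j}$. These functions do not depend on $\theta$, and $|k_\pm|\le2$. For real $\theta$,
\[
e^{\pm i\delta f_j(\theta)}=\Psi_\pm(\theta):=(2\pi)^{-md/2}(\det\theta)^{m/2}\int_{\R^{d\times m}}k_\pm(X)\,e^{-\tr(\theta XX^T)/2}\dd X .
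\]
The functions $\Psi_\pm$ are holomorphic on $\TT$, with $|\Psi_\pm|\le2e^{m\ell/2}$. The identity $\Psi_+\Psi_-=1$ extends from $Sym^+(d)$ to $\TT$. As $\TT$ is convex, $\Psi_+=e^{i\delta\tilde f}$ for some holomorphic $\tilde f$. On the connected set $Sym^+(d)$, the continuous function $\delta(\tilde f-f_j)$ takes values in $2\pi\mathbb Z$, so we can normalize it to be zero. Then $\tilde f$ extends $f_j$, and $\delta|\im\tilde f|\le\log2+m\ell/2$.

\emph{(iii) implies (ii).} Let $\nu=m/2\ge d+1/2$. Constants may now also depend on $r$ and $C_F$. We proceed in three steps.

First we bound the increments of $f$. Let $S$ be real and invertible, $f_S(Z)=f(SZS^T)$, $H\in Sym(d)$ and $R=2+\|H\|$. Each $f_S$ satisfies \eqref{E:Growth}. Consider a point $tI+iH'$ with $1\le t\le R$ and $\|H'\|\le R$. On the operator norm ball of radius $t/2$ around it we have $\ell\le d\log(6R)$. A holomorphic function $\varphi$ on a disc of radius $\tau$ around $0$ satisfies $|\varphi'(0)|\le2\tau^{-1}\sup|\im\varphi|$. So the derivative of $f_S$ at $tI+iH'$ is bounded by $Ct^{-1}\log R$. Integrate it along the polygon with vertices $I$, $RI$, $RI+iH$ and $I+iH$. Writing $\ell=\ell(I+iH)$ and using $\log R\le1+\ell$, we find that $z(H)=f_S(I+iH)-f_S(I)$ satisfies
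\begin{equation}\label{E:Increment}
|z(H)|\le C(1+\ell)^2,\qquad|\im z(H)|\le C_F(1+\ell),
\end{equation}
uniformly in $S$.

Second we choose the noise. Let $p_0(y)\propto(1+|y|)^{-r-1}$ be a density on $\R^r$. Let $\eta$ be a probability density whose Fourier transform is smooth and supported in the unit ball. By the Paley--Wiener theorem, $\eta$ is entire and $|\eta(z)|+|\nabla\eta(z)|\le C_N(1+|z|)^{-N}e^{|\im z|}$ for every $N$. Put $p=p_0*\eta$. The ratio $p_0(y-x)/p_0(y)$ lies between $(1+|x|)^{-r-1}$ and $(1+|x|)^{r+1}$. This gives $p_0\le Cp$ and $|\nabla p(y+z)|\le Cp_0(y)(1+|z|)^{r+1}e^{|\im z|}$ for real $y$ and complex $z$. Consequently
\begin{equation}\label{E:Slow}
|p(z)|\le Ce^{|\im z|},\qquad|p(y+z)-p(y)|\le Cp(y)\,|z|\,(1+|z|)^{r+1}e^{|\im z|}.
\end{equation}

Third we prove positivity. Let $\eps\le1$ with $C_F\eps\le1/4$. Put $p^\eps(y)=\eps^rp(\eps y)$ and $g_y(\theta)=p^\eps(y-f(\theta))$. Then $|g_y|\le Ce^{\ell/4}$ on $\TT$, so $g_y$ is regular with $s=\nu$ and $\sigma=\nu-1/4$. The constant function $1$ is also regular, and $T_1=1$. Apply \eqref{E:Tg} with $A=I$ to both functions, and note that $f_S(I)=F(V)$. By \eqref{E:Increment}, \eqref{E:Slow} and Lemma~\ref{L:Tube}(c),
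\[
\Big|\frac{T_{g_y}(V)}{p^\eps(y-F(V))}-1\Big|\le C\eps\int(1+\ell)^{2r+4}e^{-(\nu-1/4)\ell}\dd H\le C\eps
\]
for all $V$ and $y$. For small $\eps$, the continuous function $\kappa(V,y)=T_{g_y}(V)$ is therefore nonnegative, and Lemma~\ref{L:Kernel} applies.
\end{proof}

\section{Technical details on the confidence sets in Section~\ref{S:CS}}\label{S:Tech4}

\begin{proof}[Proof of Theorem~\ref{T:CS}]
The pairs $(W_l,Y_l)$ are independent, so the matrices $\xi_l=Y_l-\log c_l$ are i.i.d.\ with law $\pi$, whatever $c$ is. By linearity, the two maxima in \eqref{E:Pivots} equal $\max_kd_{\log}(\widehat M_k,\bar c_k)$ and $\max_{j,k}\gamma_j^{-1}\|\widehat\fD_{j,k}-\fD_{j,k}\|_F$. Since $\pi$ has a density and the weight vectors are nonzero, both maxima have continuous distribution functions. This gives the two probabilities.

On the event in (b), the triangle inequality gives
\[
\|\widetilde\fD_{j,k}\|_F=(\|\widehat\fD_{j,k}\|_F-\gamma_j\tau_\alpha)_+\le\|\fD_{j,k}\|_F,
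\]
and hence $\|\widetilde\fD_{j,k}-\fD_{j,k}\|_F\le2\|\fD_{j,k}\|_F$. The remaining bound follows from $\|\widetilde\fD_{j,k}-\widehat\fD_{j,k}\|_F\le\gamma_j\tau_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Vectors}]
Let $e^{a_1},\dots,e^{a_d}$ be the eigenvalues of $S_1^{-1}S_2$. The Hellinger affinity of $\NN(0,S_1)$ and $\NN(0,S_2)$ is
\[
\prod_j\cosh(a_j/2)^{-1/2}\ge\exp\{-d_{\rm aff}(S_1,S_2)^2/16\}.
\]
Compare the sample with one in which every vector of block $k$ has covariance $c_k$. Each of the $mn$ covariance matrices moves by at most $L/n$, so the two samples have affinity $\mathfrak a\ge\exp\{-mL^2/(16n)\}$. Their total variation distance is at most $(1-\mathfrak a^2)^{1/2}\le L\sqrt{m/(8n)}$. The second sample leads to model \eqref{E:Model}, and a Markov kernel does not increase total variation distance.
\end{proof}

\end{document}
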